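# Momentum Feedback Linearization: A Nearly $1/T^2$ Rate for Smooth Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback linearization (FL) solves a constrained problem by treating the Lagrange multiplier as a control input. Zhang, Raghunathan, Shamma and Li proved that its Karush-Kuhn-Tucker (KKT) gap decays as $O(T^{-1/2})$, with or without momentum. We show that momentum gives nearly the rate $T^{-2}$, without convexity or any Łojasiewicz-type condition. For $C^r$ data, bounded trajectories and a regular feasible set of dimension $d$, a lightly damped FL system with a small random constant bias attains the rate $\tilde O(T^{-2r/(r+4d-2)})$. For $C^\infty$ data in any fixed dimension the exponent is arbitrarily close to $2$, which is the limit for such dynamics. We prove the same bound for a first-order Sequential Quadratic Programming (SQP) method with a constant step size, and we extend the method to inequality constraints.

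## 1 Introduction

Many algorithms for constrained optimization can be read as feedback systems. The iterate is the state, the constraint value is the output, and the multiplier is the input. Feedback linearization chooses the input so that the output obeys a stable linear equation [2, 3]. Because this design does not use convexity, it suits general nonlinear programs.

Zhang, Raghunathan, Shamma and Li [1] proved a global rate for this method: the best KKT gap up to time $T$ is $O(T^{-1/2})$. They also proposed a momentum variant. It was faster in their experiments, but their analysis gave it the same rate. They left open a proof of acceleration, an analysis of momentum in discrete time, and an analysis of momentum with inequality constraints.

Two lines of work give better rates for related methods. With Lipschitz Hessians, momentum attains $O(T^{-4/7})$ without constraints [5, 6], and this was recently extended to nonconvex constraints under compactness and a constraint qualification [7]. For semialgebraic objectives, bounded trajectories have finite length, which gives a best gradient norm of $o(1/T)$ with or without momentum [10, 11]. Both rates are far from the $T^{-2}$ that momentum delivers on convex problems. We show that in fixed dimension smoothness alone nearly closes this gap.

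**Our contributions.** Let $r$ be the order of smoothness and $d$ the dimension of the feasible set.

1. For equality constraints, we give FL-momentum dynamics whose KKT gap exceeds $\epsilon$ for an expected total time of $\tilde O(\epsilon^{-1/2-(2d-1)/r})$. The guarantee concerns the state itself, with no averaging or restarts (Section 3.1).
2. We prove the same bound on the number of iterations of a first-order momentum SQP method (Section 3.2).
3. We extend this method to inequality constraints, with the same limiting exponent (Section 4).
4. We show that the limiting exponent cannot be improved by any choice of friction, and that FL without momentum needs time $\Omega(1/\epsilon)$ on the same class (Section 5).

These results need more derivatives than [1], as well as bounded trajectories, and their constants depend on the dimension. Appendix A discusses earlier work and the origin of the tools used.

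**Notations:** $J_h$ is the Jacobian of $h$, and $\nabla^2h(x)[z,z]$ is the vector with entries $z^\top\nabla^2h_i(x)z$. We write $\|\cdot\|$ for Euclidean and operator norms. For a set of times, $|\cdot|$ is its Lebesgue measure in continuous time and its cardinality in discrete time. The notation $\tilde O$ hides logarithmic factors.

## 2 Feedback linearization with momentum for equality constraints

**The control formulation.** Consider
$$\min_x f(x)\qquad\text{s.t. } h(x)=0,\tag{1}$$
with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $d=n-m\ge1$. Following [1], we measure progress by
$$\texttt{KKT-gap}(x,\lambda)=\max\{\|\nabla f(x)+J_h(x)^\top\lambda\|,\ \|h(x)\|_\infty\}.$$
Where $J_h$ has full row rank, define
$$P=I-J_h^\top(J_hJ_h^\top)^{-1}J_h,\qquad \bar\lambda=-(J_hJ_h^\top)^{-1}J_h\nabla f,$$
so that $\nabla f+J_h^\top\bar\lambda=P\nabla f$. The first-order method of [1, 2], called FL-proximal in [1], is
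$$\dot x=-(\nabla f+J_h^\top\lambda),\qquad \lambda=\bar\lambda+(J_hJ_h^\top)^{-1}Kh,\tag{2}$$
with a positive diagonal gain $K$. Its output $y=h(x)$ satisfies $\dot y=-Ky$.

**Adding momentum.** When the state includes a velocity $z$, the input first appears in $\ddot y$. We choose it so that $\ddot y+2\dot y+y=0$.

> **Biased FL-momentum.** Draw $a$ once, uniformly from $[-\delta,\delta]^n$. From $z(0)=0$, run
> $$\begin{aligned}\dot x&=z,\qquad \dot z=-\alpha z-(\nabla f+a+J_h^\top\lambda),\\ \lambda&=(J_hJ_h^\top)^{-1}\big(\nabla^2h[z,z]+(2-\alpha)J_hz+h-J_h(\nabla f+a)\big).\end{aligned}\tag{3}$$

**Remark 1 (Comparison with FL-momentum in [1]).** There are three changes. The friction $\alpha$ is small, whereas the analysis in [1] needs it large. The output equation is linearized exactly, as in Baumgarte's stabilization of mechanical constraints [17]. Finally, we add the constant bias $a$, whose norm will be below the target accuracy. The KKT gap is always measured for the original problem (1).

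## 3 Accelerated convergence and relationship to SQP

### 3.1 Convergence results

We use three assumptions.

**Assumption 1.** On the ball $\{\|x\|\le R+1\}$, the functions $f,h$ are $C^r$, and their derivatives of orders $0,\dots,r$ are bounded by $M\ge1$.

**Assumption 2.** There is a set $\mathcal X\subset\{\|x\|\le R\}$ in which the trajectory stays for all $t\ge0$, for every value of the bias.

**Assumption 3.** On $\mathcal X$ we have $J_hJ_h^\top\succeq D^{-2}I$.

Assumption 3 is the linear independence constraint qualification (LICQ) of [1], required here only on $\mathcal X$. The norm of $h$ does not increase along (3). Hence one may take $\mathcal X=\{\|h\|\le\|h(x(0))\|\}$ whenever this set is compact and LICQ holds on it.

Throughout, $c,C,C_0,\dots$ are positive constants that depend only on $n,m,r,M,D,R$. The values of $c$ and $C$ may change from line to line.

**Theorem 1.** *Let Assumptions 1–3 hold with $r\ge3$. For $0<\epsilon\le c$, set $\delta=\epsilon/(2\sqrt n)$ and $\alpha=\delta^{1/2-1/r}$. Then the dynamics (3) have the following properties.*

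1. *$h(x(t))=(1+t)e^{-t}h(x(0))$.*

2. *The merit function*
$$\ell(t)=f(x(t))+a^\top x(t)+\tfrac12\|z(t)\|^2-\int_t^\infty\lambda^\top\dot y\,ds$$
*satisfies $|\ell|\le C$ and $\dot\ell=-\alpha\|z\|^2$.*

3. *The total time spent at points that are not $\epsilon$-KKT satisfies*
$$\mathbb E\,\big|\{t\ge0:\texttt{KKT-gap}(x(t),\bar\lambda(x(t)))>\epsilon\}\big|\le C\,\epsilon^{-\frac12-\frac{2d-1}{r}}\log^2\frac1\epsilon .$$

4. *(Convergence rate) Let $\theta\in(0,1)$ and let $T$ be sufficiently large. If $\epsilon$ is set equal to the right-hand side below, then with probability at least $1-\theta$,*
$$\inf_{0\le t\le T}\texttt{KKT-gap}(x(t),\bar\lambda(x(t)))\le C\left(\frac{\log^2T}{\theta T}\right)^{\frac{2r}{r+4d-2}}.$$

The exponent in Statement 4 exceeds the $1/2$ of [1] when $r>(4d-2)/3$. It exceeds $4/7$ when $r>(8d-4)/5$, and it exceeds $1$ when $r>4d-2$. For $C^\infty$ data, every exponent below $2$ is attained.

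The proof is in Appendix B. Its key step is to construct, at most energy levels, a descent vector field $V$ whose Lipschitz constant stays bounded however narrow the valleys of $f$ are. Differentiating $V^\top z$ along the trajectory then shows that the kinetic energy cannot remain small. As a result, friction removes energy quickly until the state is nearly stationary.

### 3.2 Relationship with SQP

A continuous-time rate is useful only if it survives discretization with a step size independent of $\epsilon$. The following scheme has this property, and it uses no second derivatives.

> **Biased momentum SQP.** Draw $a$ as in (3) and set $x_{-1}=x_0$. For $t\ge0$, let
> $$\begin{aligned}z_t&=P(x_t)\big(x_t-x_{t-1}-\tfrac\eta2(\nabla f(x_t)+a)\big),\qquad \beta_t=1-\alpha-\|z_t\|,\\ x_{t+1}&=\arg\min_x\ \tfrac{1+\beta_t}{2}(\nabla f(x_t)+a)^\top(x-x_t)+\tfrac1{2\eta}\|x-x_t-\beta_t(x_t-x_{t-1})\|^2\\ &\qquad\ \text{s.t. } h(x_t)+J_h(x_t)(x-x_t)=0.\end{aligned}\tag{4}$$

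An iteration evaluates $\nabla f$, $h$ and $J_h$ once and factors one $m\times m$ matrix, as does the SQP form of (2). The term $\|z_t\|$ in $\beta_t$ absorbs the discretization error.

**Theorem 2.** *Let Assumptions 1–3 hold for the iterates of (4), with $r\ge4$. There is $\eta_0>0$, depending only on $n,m,r,M,D,R$, with the following property. If $0<\eta\le\eta_0$, $\|h(x_0)\|\le\eta$, and $\epsilon,\delta,\alpha$ are as in Theorem 1, then*
$$\mathbb E\,\big|\{t\ge0:\texttt{KKT-gap}(x_t,\bar\lambda(x_t))>\epsilon\}\big|\le C\,\epsilon^{-\frac12-\frac{2d-1}{r}}\log^2\frac1\epsilon .$$

Here and in Theorem 3, the constants $c,C$ may also depend on $\eta$. The proof is in Appendix C.

**Remark 2 (Initialization and boundedness).** The condition on $x_0$ does not involve $\epsilon$, and (2) achieves it in time $O(\log(1/\eta))$. The proof shows by induction that $\|h(x_t)\|\le M\eta^{2/3}$. Thus Assumptions 2 and 3 hold for small $\eta$ if LICQ holds on the feasible set and $\{\|h\|\le c_0\}$ is bounded for some $c_0>0$. Spheres and Stiefel manifolds are examples.

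## 4 Extension to inequality constraints

Now consider $\min f(x)$ subject to $h(x)\le0$, with any number $m$ of constraints. For $\lambda\ge0$, the gap used in [1] is
$$\texttt{KKT-gap}(x,\lambda)=\max\{\|\nabla f+J_h^\top\lambda\|,\ |\lambda^\top h|,\ \max_i[h_i]_+\}.$$

Squared slack variables turn inequalities into equalities, but they lose the sign of the multiplier. We recover the sign by adding a small linear term in the slacks $q\in\mathbb R^m$:
$$\min_{x,q}\ f(x)-3\delta\sum_iq_i\qquad\text{s.t. } h_i(x)+q_i^2=0,\quad i=1,\dots,m.\tag{5}$$
At a nearly stationary point of (5), $\lambda_i$ has the sign of $q_i$. Reflecting a negative slack preserves the constraints and lowers the objective.

> **Biased momentum SQP for inequality constraints.** Draw one bias from $[-\delta,\delta]^{n+m}$ and keep it for all runs.
>
> 1. Run (4) on (5), with $\tilde x=(x,q)$, until the first $t\ge1$ with $\|\tilde x_t-\tilde x_{t-1}\|+\|\tilde x_{t+1}-\tilde x_t\|\le\delta^{3/2}$.
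> 2. If $q_t\ge0$, return $x_t$ and the least-squares multiplier $\lambda$ of the biased problem (5) at $\tilde x_t$.
> 3. Otherwise start a new run from $(x_t,|q_t|)$, where the absolute value is taken entrywise.

**Theorem 3.** *Let Assumptions 1–3 hold for (5) and all runs, with $r\ge4$. Choose $\eta$ and the first point as in Theorem 2, and let $0<\delta\le c$ and $\alpha=\delta^{1/2-3/(2r)}$. Then the method stops after at most $C\delta^{-1/2-3n/r}$ SQP steps in expectation. Its output satisfies $\lambda\ge0$ and $\texttt{KKT-gap}(x,\lambda)\le C\delta$.*

By Remark 2, Assumptions 2 and 3 hold for small $\eta$ if $\{\max_ih_i\le c_0\}$ is bounded for some $c_0>0$ and the active constraint gradients are linearly independent at every feasible point. The proof is in Appendix D.

## 5 Limits of momentum acceleration

One quadratic example shows both that momentum is needed and that the limiting exponent is right.

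**Theorem 4.** *Let $x=(u,y)\in\mathbb R^d\times\mathbb R^m$, $f=2\epsilon\|u\|^2$, $h=y$ and $x(0)=(e_1,0)$. For small $\epsilon$ and $\eta$, this problem satisfies Assumptions 1–3 for (2), (3) and (4), for every $r$, with constants independent of $\epsilon$. For every bias with $\|a\|\le\epsilon$, the KKT gap exceeds $\epsilon$:*

1. *along (2), for all $t\le1/(12\epsilon)$;*
2. *along (3), with any friction $\alpha(t)\ge0$, for all $t\le(7\epsilon)^{-1/2}$;*
3. *along (4), with any $\beta_t\in[0,1]$, for all $t\le(14\eta\epsilon)^{-1/2}$.*

The proof is in Appendix E.

**Remark 3 (Scope of the results).** Theorem 4 concerns these dynamics. It is not a lower bound for all algorithms, since in fixed dimension one can interpolate very smooth data on a grid and solve the resulting model globally. Also, no bound like ours can hold with dimension-free constants, by [8, 9].

## 6 Conclusion

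On smooth nonconvex problems with bounded trajectories, momentum improves the rate of feedback linearization from $T^{-1/2}$ to nearly $T^{-2}$. The improvement holds in continuous time, for a first-order SQP method, and with inequality constraints.

Some questions remain. We do not know the best dependence on $r$, or whether the bias can be removed. The accuracy must be fixed in advance, LICQ is still required, and the points found may be saddles. Our constants come from semialgebraic geometry and may grow very quickly with $n$.

## Appendix A. Related literature

**Rates for constrained methods.** The closest work is [1], which supplies the control formulation we use, the KKT gap and the link with SQP. That link also appears in [3, 4]. Jiang et al. [7] obtain $O(\epsilon^{-7/4})$ for nonconvex inequality constraints under compactness and LICQ. Under Lipschitz Hessians this exponent is optimal when the dimension is unrestricted [8].

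**Momentum without convexity.** The $O(\epsilon^{-7/4})$ analyses [5, 6] evaluate the gradient at an average of the trajectory. Analyses based on the Kurdyka–Łojasiewicz inequality treat a fixed friction and give rates of the same kind as for gradient flow [11, 12]. Acceleration in terms of a condition number is known locally under the Polyak–Łojasiewicz inequality [13]. Our bounds are global and uniform over a ball of $C^r$ functions, whose members need not satisfy any such inequality.

**Fixed dimension.** Flow-trapping algorithms [15, 16] also exploit low dimension. They need only a Lipschitz gradient, and their exponents worsen as the dimension grows.

**Tools.** Several ingredients are borrowed.

- Replacing a smooth function by Taylor polynomials on small cubes is Yomdin's method for the quantitative Sard theorem [18].
- Differentiating a semialgebraic selection with respect to the level follows Kurdyka [19].
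- Pairing the velocity with a vector field is Chetaev's classical instability argument; see [22].
- Lipschitz vector fields on singular sets go back to Mostowski [21]. We obtain ours from the finiteness principle of [20].
- Generic linear perturbations are a standard way to remove degeneracy [23].
- Our discrete merit function combines Fletcher's multiplier function [24] with the modified energy of the Verlet scheme [25]. Verlet energies are applied to the heavy-ball method in [14].

The new ingredients are the descent fields of Lemma 1 and their use to bound the dissipation from below at every energy scale.

## Appendix B. Proof of Theorem 1

Two lemmas serve all three upper bounds. Let $\delta$ be small and let $a$ be uniform on $[-\delta,\delta]^n$. Fix a length $b\in[\delta,b_0]$, where $b_0\le1$ is a small constant. Put
$$f_a=f+a^\top x,\quad g=P\nabla f_a,\quad \alpha=\sqrt{\delta/b},\quad w_0=C_0b^r,\quad \rho_w=\min\{b,\sqrt w/\alpha\},$$
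where $C_0\ge1$ is a sufficiently large constant.

**Lemma 1 (Descent fields).** *For each $w\ge w_0$ and each $a$, there is a union $Z_w\subset\mathbb R$ of $N_w$ intervals of length $w$ with the following properties.*

1. *$\mathbb EN_w\le Cb^{-d}\log(1/\delta)$.*
2. *Let $\gamma\notin Z_w$, and let $U\subset\{x\in\mathcal X:\|h(x)\|\le b_0\}$ have diameter at most $\rho_w$. Then there is a $C$-Lipschitz map $V:U\to\mathbb R^n$ such that, on $U$,*
$$J_hV=0,\qquad\|V\|\le C\rho_w,\qquad g^\top V=\nabla f_a^\top V\ge\frac w2-|f_a-\gamma|-C\|h\|.\tag{6}$$

*The constants $C$ do not depend on $C_0$.*

Lemma 1 is proved in Appendix F.

**Lemma 2 (Counting).** *Let $\ell$ be a non-increasing function with $|\ell|\le C$, defined on an interval of real or integer times. Let $\mathcal T$ be a set of such times. Both may depend on $a$. Suppose there are numbers $0<\tau_w\le2/\alpha$ such that every $t\in\mathcal T$ satisfies*

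- *(a) $\ell(t)-\ell(t+1)\ge c\alpha w_0$;*
- *(b) $\ell(t)-\ell(t+\tau_w)\ge c\alpha w\tau_w$ for every $w\ge w_0$ with $\ell(t)\notin Z_w$.*

*Then $\mathbb E|\mathcal T|\le C\alpha^{-1}b^{-d}\log^2(1/\delta)$.*

*Proof.* Let $w_j=2^jw_0$, and let $J\le C\log(1/\delta)$ be the first index with $w_J\ge1$. For $j<J$ put $Z^j=Z_{w_j}$. Let $Z^J$ be a union of at most $C$ intervals of length $w_J$ that covers the range of $\ell$.

Assign to each $t\in\mathcal T$ the least $j$ with $\ell(t)\in Z^j$. Apply (a) if $j=0$, and apply (b) with $w=w_{j-1}$ otherwise. In both cases there is $\tau\le2/\alpha$, depending only on $j$, such that
$$\ell(t)-\ell(t+\tau)\ge c\alpha w_j\tau .$$

Fix one of the intervals $I$ that form $Z^j$, and consider the times of index $j$ with $\ell(t)\in I$. Since $\ell$ is monotone and $I$ has length $w_j$, a $\tau$-separated set of these times has at most $1+C/(\alpha\tau)$ elements. A maximal such set shows that these times have measure at most $2\tau(1+C/(\alpha\tau))\le C/\alpha$. Therefore
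$$|\mathcal T|\le\frac C\alpha\Big(1+\sum_{j<J}N_{w_j}\Big).$$
Taking expectations proves the lemma. ∎

**Proof of Theorem 1.**

*Statement 1.* By (3), $\ddot y=J_h\dot z+\nabla^2h[z,z]=-2\dot y-y$. Solving this equation with $\dot y(0)=0$ gives the claim.

*Statement 2.* The energy $H=f_a(x)+\frac12\|z\|^2$ satisfies $\dot H=-\alpha\|z\|^2-\lambda^\top\dot y$. We have
$$|f_a|\le C,\qquad\|\lambda\|\le C(1+\|z\|^2),\qquad\|\dot y\|\le Mte^{-t}.$$
Grönwall's inequality gives $H\le C$, and hence $\|z\|,\|\lambda\|\le C$. So $\ell$ is well defined and bounded, and $\dot\ell=\dot H+\lambda^\top\dot y=-\alpha\|z\|^2$.

*Statement 3.* Take $b=\delta^{2/r}$. Then $\alpha=\sqrt{\delta/b}$, as required, and $w_0=C_0\delta^2$. Choose $t_0=C\log(1/\delta)$ so that $\|h(x(t))\|\le\delta^2$ and $|\ell(t)-H(t)|\le\delta^2$ for $t\ge t_0$. Let $\mathcal T$ be the set of times $t\ge t_0$ at which the gap exceeds $\epsilon$.

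For a window $[t,t+\tau]$, write $S=\int_t^{t+\tau}\|z\|^2$. Then
$$\ell(t)-\ell(t+\tau)=\alpha S,\qquad\int_t^{t+\tau}\|z\|\le\sqrt{\tau S}.$$
Let $\chi$ be the tent function that vanishes at the ends of the window and equals $1$ at its midpoint. Thus $\int\chi=\tau/2$ and $|\dot\chi|=2/\tau$.

To check (a), take $\tau=1$ and $t\in\mathcal T$. Since $\|h(x(t))\|\le\epsilon$, we have $\|g(x(t))\|\ge\epsilon-\|a\|\ge\delta$. Along the trajectory $g=-P(\dot z+\alpha z)$, and the time derivatives of $g$ and $P$ are bounded by $C\|z\|$. Integration by parts gives
$$\frac\delta2\le\Big\|\int\chi g\Big\|+C\sqrt S=\Big\|\int(\dot\chi P+\chi\dot P-\alpha\chi P)z\Big\|+C\sqrt S\le C(S+\sqrt S).$$
Hence $S\ge c\delta^2$, which is (a).

To check (b), suppose $\ell(t)\notin Z_w$ and take $\tau=\tau_w=\rho_w/\sqrt w\le1/\alpha$. We must show $S\ge cw\tau$, so we may assume $S\le w\tau$. The path over the window then has length at most $\tau\sqrt w=\rho_w$. Apply Lemma 1 to this path with $\gamma=\ell(t)$.

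On the window, $|f_a-\gamma|\le\frac12\|z\|^2+\alpha S+\delta^2$. For large $C_0$, (6) therefore gives
$$\nabla f_a^\top V\ge\frac w4-\frac12\|z\|^2-\alpha S.$$
On the other hand, $J_hV=0$ implies $\nabla f_a^\top V=-V^\top(\dot z+\alpha z)$. Along the path, $V$ is Lipschitz in time and $\|\dot V\|\le C\|z\|$ almost everywhere. Multiply by $\chi$, integrate by parts, and use $\alpha\tau\le1$ and $\rho_w/\tau=\sqrt w$:
$$\frac{w\tau}8-S\le\int(\chi\dot V+\dot\chi V-\alpha\chi V)^\top z\le CS+C\sqrt{w\tau S}.$$
This forces $S\ge cw\tau$, which is (b).

By Lemma 2, the expected time is at most
$$t_0+C\alpha^{-1}b^{-d}\log^2(1/\delta)\le C\delta^{-\frac12-\frac{2d-1}r}\log^2(1/\delta).$$

*Statement 4.* If the gap exceeds $\epsilon$ throughout $[0,T]$, the set in Statement 3 has measure at least $T$. For the stated $\epsilon$ we have $\log(1/\epsilon)\le2\log T$. Markov's inequality then bounds the probability of this event by $\theta$. ∎

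## Appendix C. Proof of Theorem 2

Write $s_t=x_{t+1}-x_t$, $\omega_t=\|s_{t-1}\|+\|s_t\|$, $P_t=P(x_t)$ and $g_t=g(x_t)$. Solving the quadratic program in (4) gives
$$z_t=P_ts_{t-1}-\tfrac\eta2g_t,\qquad P_ts_t=\beta_tz_t-\tfrac\eta2g_t,\qquad J_h(x_t)s_t=-h(x_t).\tag{7}$$

**Lemma 3 (Discrete merit function).** *Let $\eta\le\eta_0$, $\alpha\le1/2$ and $\|h(x_0)\|\le\eta$. Then $\omega_t\le1$ and $\|h(x_t)\|\le b_0$ for all $t$. There is a sequence $\ell_t$ with $|\ell_t|\le C$ such that, for $t\ge1$,*
$$\ell_{t+1}\le\ell_t-c\alpha\omega_t^2,\tag{8}$$
$$|\ell_t-f_a(x_t)|+\|h(x_t)\|\le C\omega_t^2,\tag{9}$$
$$\|\eta g_t-P_t(s_{t-1}-s_t)\|\le(\alpha+\omega_t)\omega_t,\qquad\eta\|g_t\|\le2\omega_t.\tag{10}$$

*Proof.* Within this proof, the constants $C$ do not depend on $\eta$. Put $\nu=\eta^{1/3}$.

*Step 1: the steps stay small.* We claim that $\|s_{t-1}\|\le\nu$ and $\|h(x_t)\|\le M\nu^2$ for all $t\ge0$. This holds at $t=0$.

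If it holds at $t$, then $\|z_t\|\le\nu+C\nu^3\le1/2$, so $\beta_t\in[0,1]$. Since $\xi(1-\xi)$ increases on $[0,1/2]$,
$$\|P_ts_t\|\le\|z_t\|(1-\|z_t\|)+C\nu^3\le\nu-\nu^2+C\nu^3.$$
Also $\|(I-P_t)s_t\|\le D\|h(x_t)\|\le C\nu^2$. Hence $\|s_t\|^2\le\nu^2-2\nu^3+C\nu^4\le\nu^2$. The last equation of (7) and Taylor's theorem give
$$\|h(x_{t+1})\|\le M\|s_t\|^2,\tag{11}$$
which completes the induction.

*Step 2: proof of (10).* By (7),
$$P_t(s_{t-1}+s_t)=(1+\beta_t)z_t,\qquad P_t(s_{t-1}-s_t)=\eta g_t+(1-\beta_t)z_t.$$
The first identity gives $\|z_t\|\le\omega_t$. The second then gives (10).

*Step 3: an energy inequality.* Let $\Phi=f_a+\bar\lambda_a^\top h$, where $\bar\lambda_a$ is $\bar\lambda$ with $f_a$ in place of $f$. For small $\nu$, Assumption 3 holds with $2D$ on the segments between successive iterates. Since $r\ge4$, the function $\Phi$ has three bounded derivatives there. Moreover $\|\nabla\Phi-g\|\le C\|h\|$. For $t\ge1$, the trapezoid rule and (11) give
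$$\big|\Phi(x_{t+1})-\Phi(x_t)-\tfrac12(g_t+g_{t+1})^\top s_t\big|\le C\omega_t^3.\tag{12}$$
Both $J_h(x_t)s_t$ and $J_h(x_{t+1})s_t$ have norm at most $C\omega_t^2$, so
$$\|(I-P_t)s_t\|+\|(I-P_{t+1})s_t\|\le C\omega_t^2.\tag{13}$$
These two estimates use only $\|s_t\|\le\omega_t$ and $\|h(x_t)\|\le C\omega_t^2$.

Define $H_t=2\eta\Phi(x_t)+\|z_t\|^2-\frac{\eta^2}4\|g_t\|^2$. From (7),
$$\begin{aligned}\|z_{t+1}\|^2-\tfrac{\eta^2}4\|g_{t+1}\|^2&=\|P_{t+1}s_t\|^2-\eta g_{t+1}^\top s_t,\\ \beta_t^2\|z_t\|^2-\tfrac{\eta^2}4\|g_t\|^2&=\|P_ts_t\|^2+\eta g_t^\top s_t.\end{aligned}$$
Subtracting gives, for all $t\ge0$,
$$\begin{aligned}H_{t+1}-H_t={}&2\eta\big[\Phi(x_{t+1})-\Phi(x_t)-\tfrac12(g_t+g_{t+1})^\top s_t\big]\\&+\|P_{t+1}s_t\|^2-\|P_ts_t\|^2-(1-\beta_t^2)\|z_t\|^2.\end{aligned}\tag{14}$$

Put $\psi(\xi)=\alpha\xi^2+\xi^3$, $A_t=\psi(\|z_t\|)$ and $B_t=\psi(\|s_t\|)$. We have $1-\beta_t^2\ge\alpha+\|z_t\|$ and $\omega_t\le2\nu$. So (12)–(14) yield, for $t\ge1$,
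$$H_{t+1}-H_t\le-A_t+C(\eta\omega_t^3+\omega_t^4)\le-A_t+C\nu(B_{t-1}+B_t).\tag{15}$$

*Step 4: absorbing the error.* By (7),
$$P_ts_t+P_{t+1}s_t=\beta_tz_t+z_{t+1}+\tfrac\eta2(g_{t+1}-g_t).$$
With (13), this gives $2\|s_t\|\le\|z_t\|+\|z_{t+1}\|+C\nu\omega_t$. For small $\nu$ it follows that
$$\|s_t\|\le3\max\{\|z_t\|,\|z_{t+1}\|,\|s_{t-1}\|/10\},$$
and therefore
$$B_t\le27(A_t+A_{t+1})+B_{t-1}/10.\tag{16}$$

Define $\ell_t$ by $2\eta\ell_t=H_t-A_t/2+B_{t-1}/108$. By (15) and (16),
$$\begin{aligned}2\eta(\ell_{t+1}-\ell_t)&\le-\frac{A_t+A_{t+1}}2+\frac{B_t-B_{t-1}}{108}+C\nu(B_{t-1}+B_t)\\&\le-\frac{B_t}{108}-\frac{B_{t-1}}{135}+C\nu(B_{t-1}+B_t)\le-\frac{\alpha\omega_t^2}{400}.\end{aligned}$$
This proves (8). Estimate (9) follows from (10), (11) and $\|z_t\|\le\omega_t$, and it shows that $\ell_t$ is bounded. ∎

**Lemma 4 (Dissipation over a window).** *In the setting of Lemmas 1 and 3, let $w\ge w_0$ and $\tau=\tau_w=\lceil\rho_w/\sqrt w\rceil\le2/\alpha$. If $t\ge1$ and $\ell_t\notin Z_w$, then $\ell_t-\ell_{t+\tau}\ge c\alpha w\tau$.*

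*Proof.* Let $S=\sum_{k=t}^{t+\tau-1}\omega_k^2$. We may assume $\ell_t-\ell_{t+\tau}\le w/4$, because $w/4\ge\alpha w\tau/8$. By (8) it suffices to prove $S\ge cw\tau$, so we may also assume $S\le w\tau/2$.

The set $\{x_t,\dots,x_{t+\tau-1}\}$ then has diameter at most
$$\sqrt{(\tau-1)S}\le(\tau-1)\sqrt w\le\rho_w.$$
Apply Lemma 1 to it with $\gamma=\ell_t$, and write $V_k=V(x_k)$. By (6) and (9),
$$g_k^\top V_k\ge w/4-C\omega_k^2.$$

For $t\le k<t+\tau$, let $\chi_k=\min\{k-t+1,\,t+\tau-k\}/\tau$ and $Y_k=\chi_kV_k$. Set $Y_{t-1}=Y_{t+\tau}=0$. Then
$$\sum_k\chi_k\ge\tau/4,\qquad P_kY_k=Y_k,\qquad\|Y_{k+1}-Y_k\|\le C(\|s_k\|+\rho_w/\tau).$$
By (10) and summation by parts,
$$\eta\Big(\frac{w\tau}{16}-CS\Big)\le\eta\sum_kg_k^\top Y_k\le\sum_{k=t-1}^{t+\tau-1}(Y_{k+1}-Y_k)^\top s_k+C\rho_w\sum_{k=t}^{t+\tau-1}(\alpha+\omega_k)\omega_k .$$
Both $\rho_w/\tau$ and $\alpha\rho_w$ are at most $\sqrt w$. So the right-hand side is at most $CS+C\sqrt{w\tau S}$, which forces $S\ge cw\tau$. ∎

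**Proof of Theorem 2.** Take $b=\delta^{2/r}$, and let $\mathcal T$ be the set of $t\ge1$ at which the gap exceeds $\epsilon$. For such $t$, either $\|g_t\|\ge\epsilon/2$ or $\|h(x_t)\|>\epsilon$. By (9) and (10), $\omega_t^2\ge c\delta^2$ in both cases. Thus (8) gives condition (a) of Lemma 2, and Lemma 4 gives condition (b). Lemma 2 yields the stated bound. ∎

## Appendix D. Proof of Theorem 3

Apply Appendices B and C to (5), for which $d=n$. Take $b=\delta^{3/r}$, so that $\alpha=\sqrt{\delta/b}$ and $w_0=C_0\delta^3$. Note that $\sqrt\delta\le\alpha\le\delta^{1/8}$.

Let $\tilde h$ be the constraint map of (5), and let $a_x$ be the $x$-part of the bias. The biased objective is
$$\tilde f_a=f(x)+a_x^\top x-\mu^\top q,\qquad\mu_i\in[2\delta,4\delta].$$

*Step 1: the end of a run.* At the last index of a run, $\omega_t\le\delta^{3/2}$. By (9) and (10),
$$\|g_t\|\le C\delta^{3/2}\le\delta,\qquad|\ell_t-\tilde f_a(\tilde x_t)|+\|\tilde h(\tilde x_t)\|\le C\delta^3.\tag{17}$$
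The least-squares multiplier $\lambda$ is bounded by $C$, and
$$g_t=\big(\nabla f+a_x+J_h^\top\lambda,\ (2\lambda_iq_i-\mu_i)_i\big).$$
Hence $\delta\le2\lambda_iq_i\le5\delta$. In particular $|q_i|\ge c\delta$, and $\lambda_i$ has the sign of $q_i$.

If $q\ge0$, it follows that $\lambda\ge0$, $\|\nabla f+J_h^\top\lambda\|\le C\delta$ and $h_i\le\tilde h_i\le C\delta^3$. Also
$$|\lambda^\top h|\le\sum_i\lambda_iq_i^2+C\delta^3\le C\delta.$$
So any output has the stated accuracy.

*Step 2: a reflection lowers the merit function.* Suppose some $q_i<0$. The reflection preserves $\tilde h$ and lowers $\tilde f_a$ by at least $2\mu_i|q_i|\ge c\delta^2$.

At the new starting point $\tilde x_0$, the old multiplier has residual at most $C\delta$. Hence $\|g_0\|\le C\delta$ and $\|s_0\|\le C\delta$. Estimates (12) and (13) therefore hold at $t=0$ with $C\delta$ in place of $\omega_t$, and (14) gives
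$$H_1\le H_0+C\delta^3=2\eta\Phi(\tilde x_0)+C\delta^3.$$
Since $B_0\le C\alpha\delta^2$, the new run has $\ell_1\le\tilde f_a(\tilde x_0)+C\alpha\delta^2$. By (17), for small $\delta$ this is at least $c\delta^2$ below the final value of $\ell$ in the previous run.

*Step 3: the number of runs.* Let $w=C_2\delta^2$ with $C_2$ large. We claim that the final value $\ell_t$ of every run lies in $Z_w$. Otherwise, Lemma 1 with $U=\{\tilde x_t\}$ and (17) would give
$$w/2-C\delta^3\le g_t^\top V\le C\delta^{3/2}\sqrt w/\alpha\le C\delta\sqrt w,$$
which is false for large $C_2$. By Step 2 and (8), the final values are $c\delta^2$-separated. So at most $CN_w$ runs are completed.

*Step 4: the number of steps.* Concatenate the indices $t\ge1$ of all runs. The resulting sequence $\ell$ is non-increasing and bounded. Remove the last $\lceil2/\alpha\rceil$ indices of every completed run, and call the remaining set $\mathcal T$.

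For $t\in\mathcal T$, every window in Lemma 2 lies within one run, and $\omega_t^2>\delta^3$. So (8) gives (a), and Lemma 4 gives (b). Counting the removed and initial indices by Step 3, the expected number of steps is at most
$$\mathbb E|\mathcal T|+C\alpha^{-1}(1+\mathbb EN_w)\le C\alpha^{-1}b^{-n}\log^2(1/\delta)\le C\delta^{-1/2-3n/r}.\qquad∎$$

## Appendix E. Proof of Theorem 4

All three methods keep $y=0$. While $\|u-e_1\|\le1/2$, we have $2\epsilon\le\|\nabla_uf\|\le6\epsilon$, so the gap exceeds $\epsilon$ for every multiplier. In this region:

- (2) has speed at most $6\epsilon$;
- (3) has speed at most $7\epsilon t$;
- (4) satisfies $\|s_t\|\le\|s_{t-1}\|+7\eta\epsilon$.

The displacements up to time $t$ are at most $6\epsilon t$, $7\epsilon t^2/2$ and $7\eta\epsilon t^2$, respectively. This gives the three bounds.

Assumptions 1 and 3 are immediate, so it remains to check boundedness. Along (2), $\|u\|$ decreases. On $y=0$ we have $f_a=2\epsilon\|u-u^*\|^2+\text{const}$, with $\|u^*\|\le1/4$. Along (3), the energy $f_a+\frac12\|z\|^2$ does not increase. Along (4), the trapezoid rule is exact and $P$ is constant, so by (14) the quantity
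$$H_t=\text{const}+\|z_t\|^2+4\eta\epsilon(1-\eta\epsilon)\|u_t-u^*\|^2$$
does not increase from $H_0=\text{const}+4\eta\epsilon\|e_1-u^*\|^2$. In all three cases $\|u\|\le2$. ∎

## Appendix F. Auxiliaries and proof of Lemma 1

A set or function has *bounded complexity* if it is defined by a first-order formula over the ordered field $\mathbb R$ whose length is bounded in terms of $d$ and $r$. The formula may contain arbitrary real constants. Treating these constants as parameters, such objects form finitely many semialgebraic families.

We use the following standard facts [26, 27].

- A subset of $\mathbb R$ of bounded complexity is a union of at most $C$ intervals, some of which may be points.
- A semialgebraic family of nonempty sets has a semialgebraic selection. Selections and derivatives preserve bounded complexity.
- A semialgebraic function is $C^1$ on an open subset of its domain whose complement in the domain is null.
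- A semialgebraic function of one variable grows at most polynomially at infinity.

We also use the following theorem.

**Finiteness principle** [20, Theorem 1.1]. *Assign a nonempty compact convex set $\mathcal K(u)\subset\mathbb R^d$ to each point $u$ of a metric space. Suppose that every subset of at most $2^d$ points admits a $1$-Lipschitz selection of $\mathcal K$. Then the whole space admits a Lipschitz selection whose constant depends only on $d$.*

The next lemma is a standard type of estimate in semialgebraic geometry. We include a proof.

**Lemma 5 (Logarithmic derivatives).** *Let $\varphi$ be a real function of bounded complexity on a subset of $\mathbb R$. For every $\Lambda>0$, the set where $\varphi'$ exists and $|\varphi'|>\Lambda|\varphi|$ has measure at most $C/\Lambda$.*

*Proof.* Up to finitely many points, this set is a union of at most $C$ intervals on which $\varphi$ is $C^1$ and nonzero and $\varphi'/\varphi$ has constant sign. Take a compact subinterval of one of them, of length $L/\Lambda$. An affine change of variable gives a nonvanishing $C^1$ function $\tilde\varphi$ on $[0,1]$, of bounded complexity, with $\tilde\varphi'/\tilde\varphi\ge L$.

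Suppose $L$ had no uniform bound. Then one of the finitely many families would contain such a function $\tilde\varphi_L$ for every $L>0$. Select its parameters semialgebraically in $L$. The semialgebraic function $L\mapsto\tilde\varphi_L(1)/\tilde\varphi_L(0)$ is then at least $e^L$, a contradiction. ∎

The following lemma is the core of the paper. Its constants do not depend on the coefficients of the polynomial.

**Lemma 6 (Descent fields for polynomials).** *Let $Q\subset\mathbb R^d$ be a cube of side $4b$, and let $p$ be a polynomial of degree less than $r$. Let $a$ be uniform on $[-\delta,\delta]^d$ and put $p_a(u)=p(u)+a^\top u$. Fix $w>0$ and let $\rho=\min\{b,\sqrt{wb/\delta}\}$. There are sets $Z(a)\subset\mathbb R$ with the following properties.*

1. *If $\gamma\notin Z(a)$ and $U\subset Q$ has diameter at most $\rho$, there is a $C$-Lipschitz map $W:U\to\mathbb R^d$ with $\|W\|\le\rho$ and $\nabla p_a^\top W\ge w-|p_a-\gamma|$.*
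2. *$Z(a)$ is a union of at most $C$ intervals and lies within distance $w$ of $p_a(Q)$.*
3. *For every $\Gamma>0$, the probability that $Z(a)$ contains a closed interval of length $\Gamma w$ is at most $C/\Gamma$.*

*Proof.* Define the compact convex sets
$$\mathcal K_{a,\gamma}(u)=\{v\in\mathbb R^d:\|v\|\le\rho,\ \nabla p_a(u)^\top v\ge w-|p_a(u)-\gamma|\}.$$
Let $N=2^d$. Call a list $u_1,\dots,u_N\in Q$, with repetitions allowed, an *obstruction* for $(a,\gamma)$ if its diameter is at most $\rho$ and there are no vectors $v_i$ satisfying
$$v_i\in\mathcal K_{a,\gamma}(u_i),\qquad\|v_i-v_j\|\le\|u_i-u_j\|\quad\text{for all }i,j.\tag{18}$$
Let $Z(a)$ be the set of $\gamma$ for which an obstruction exists. This definition has bounded complexity jointly in $a$, $\gamma$ and the coefficients of $p$.

Property 1 follows from the finiteness principle; constant lists show that the sets $\mathcal K_{a,\gamma}(u)$ are nonempty. Property 2 follows from bounded complexity and from the fact that $v_i=0$ solves (18) when $|p_a-\gamma|\ge w$ on $Q$.

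For Property 3, let $\mathcal A$ be the event in question and let $\theta>0$ be its probability. We show that if $\theta\Gamma$ is large, differentiating a family of obstructions produces a solution of (18).

*Choosing the obstructions.* For $a\in\mathcal A$, select $\zeta(a)$ with $[\zeta(a),\zeta(a)+\Gamma w]\subset Z(a)$. For $s\in[0,1]$, select an obstruction $u_i(a,s)$ for the level $\gamma=\zeta(a)+s\Gamma w$. Define $\Delta_i(a,s)$ by
$$p(u_i)+a^\top u_i=\zeta(a)+s\Gamma w+\Delta_i.\tag{19}$$
Let $u_Q$ be the center of $Q$, and consider the finite list of maps
$$\Delta_i,\qquad u_i-u_Q,\qquad u_i-u_j,\qquad\xi:=\nabla\zeta(a)-u_1.$$
They have bounded complexity, and they are $C^1$ on an open subset of full measure in $\mathcal A\times[0,1]$.

*Choosing a good point.* With $s$ uniform on $[0,1]$, the set $\mathcal A\times[0,1]$ has probability $\theta$. Let $\varphi$ be a scalar component of a map in the list. Apply Lemma 5 on coordinate lines and use Fubini's theorem. Each of the events
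$$|\partial_s\varphi|>\Lambda|\varphi|,\qquad|\partial_{a_k}\varphi|>\frac{\Lambda}{\theta\delta}|\varphi|$$
has probability at most $C\theta/\Lambda$. For a large constant $\Lambda$, some point $(a,s)$ of the open set avoids all of them.

At this point, every map $\varphi$ in the list and every unit vector $e\in\mathbb R^d$ satisfy
$$\|\partial_s\varphi\|\le C_1\|\varphi\|,\qquad\|\partial_e\varphi\|\le\frac{C_1}{\theta\delta}\|\varphi\|.\tag{20}$$
Here $\partial_e$ is the derivative in $a$ along $e$, and $C_1\ge1$ is a constant. Differentiating (19) gives
$$\nabla p_a(u_i)^\top\partial_su_i=\Gamma w+\partial_s\Delta_i,\qquad\nabla p_a(u_i)^\top\partial_eu_i=e^\top(\nabla\zeta-u_i)+\partial_e\Delta_i.\tag{21}$$

Suppose that $\theta\Gamma\ge8\sqrt d\,C_1^2$. In particular $\Gamma\ge8\sqrt d\,C_1$.

*Case 1: $\|\partial_su_1\|\le\Gamma\rho/2$.* Set $v_i=\partial_su_i/\Gamma$. By (20), $\|v_i-v_j\|\le\frac12\|u_i-u_j\|$. Hence $\|v_i\|\le\|v_1\|+\rho/2\le\rho$. By (20) and (21),
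$$\nabla p_a(u_i)^\top v_i\ge w-|\Delta_i|.$$
So the $v_i$ solve (18).

*Case 2: $\|\partial_su_1\|>\Gamma\rho/2$.* Applying (20) to $u_1-u_Q$ gives $\Gamma\rho/2<2\sqrt d\,C_1b$. Thus $\rho<b$, and so $\rho^2=wb/\delta$. Since $\partial_s\xi=-\partial_su_1$, applying (20) to $\xi$ gives
$$\|\xi\|\ge\frac{\Gamma\rho}{2C_1}\ge2\rho.$$
Take $e=\xi/\|\xi\|$. Then $e^\top(\nabla\zeta-u_i)\ge\|\xi\|-\rho\ge\|\xi\|/2$ for every $i$. Set
$$v_i=\frac{2w}{\|\xi\|}\partial_eu_i,\qquad L=\frac{2w}{\|\xi\|}\cdot\frac{C_1}{\theta\delta}.$$
We have
$$L\le\frac{4C_1^2w}{\theta\Gamma\rho\delta}=\frac{4C_1^2}{\theta\Gamma}\cdot\frac\rho b\le\frac{\rho}{2\sqrt d\,b}\le1.$$
Now (20) and (21) give
$$\|v_i\|\le L\|u_i-u_Q\|\le\rho,\qquad\|v_i-v_j\|\le L\|u_i-u_j\|,\qquad\nabla p_a(u_i)^\top v_i\ge w-L|\Delta_i|.$$
Again the $v_i$ solve (18).

Both cases contradict the choice of the $u_i$. Therefore $\theta<8\sqrt d\,C_1^2/\Gamma$. ∎

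**Proof of Lemma 1.**

*Charts.* Let $\bar x\in\mathcal X$. By Assumption 3 and the Cauchy–Binet formula, some $m\times m$ minor of $J_h(\bar x)$ has absolute value at least $c$. Let $\pi$ be the projection onto the other $d$ coordinates, and put $\Theta=(\pi,h)$. The inverse function theorem gives uniform constants $c_1,c_2>0$ with two properties.

- On the cube of half-side $c_1$ about $\Theta(\bar x)$, the map $\Theta$ has an inverse branch $\Psi(u,y)$. It takes values in $\{\|x\|\le R+1\}$, and its derivatives up to order $r$ are bounded by $C$.
- The ball $B(\bar x,2c_2)$ is mapped by $\Theta$ into the concentric cube of half-side $c_1/2$, and $\Psi\circ\Theta$ is the identity on this ball.

Take $b_0=\min\{1,c_2,c_1/8\}$ and $\mathcal X_0=\{x\in\mathcal X:\|h(x)\|\le b_0\}$. Cover $\mathcal X_0$ by at most $C$ balls $B(\bar x,c_2)$ with centers in $\mathcal X_0$. Each corresponding chart is defined at $y=0$.

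*Cells.* In each chart, place a grid of spacing $b$ on the $u$-projection of the smaller cube. Take the cubes $Q$ of side $4b$ centered at the grid points. This gives at most $Cb^{-d}$ cells in total. Every $U\subset\mathcal X_0$ of diameter at most $b$ lies in one ball $B(\bar x,2c_2)$, with $\pi U$ inside one cell of that chart.

*Exceptional levels.* Fix a cell and condition on the $m$ coordinates of $a$ that $\pi$ discards. Since $\pi\Psi(u,0)=u$, the Taylor polynomial of degree $r-1$ of $f_a(\Psi(u,0))$ at the center of $Q$ has the form
$$p_a(u)=p(u)+(\pi a)^\top u.$$
Here $p$ is fixed by the conditioning, and $\pi a$ is uniform on $[-\delta,\delta]^d$. Apply Lemma 6, noting that its $\rho$ equals $\rho_w$.

Let $\Gamma_Qw$ be the length of the longest component of the resulting exceptional set, with $\Gamma_Q=0$ if that set is empty. Property 2 gives $\Gamma_Q\le2+C/w\le C\delta^{-r}$. Integrating the tail bound in Property 3 gives $\mathbb E\Gamma_Q\le C\log(1/\delta)$.

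Cover this exceptional set by at most $C(1+\Gamma_Q)$ intervals of length $w$. Let $Z_w$ be the union of these intervals over all cells. This proves the first statement.

*The field.* Given $U$ and $\gamma\notin Z_w$, choose a chart and a cell that contain $U$ as above. Let $W$ be the field that Lemma 6 provides on $\pi U$, and set
$$V(x)=\partial_u\Psi(\pi x,h(x))\,W(\pi x).$$
This map is $C$-Lipschitz and bounded by $C\rho_w$. Differentiating $h(\Psi(u,y))=y$ in $u$ gives $J_hV=0$.

On $Q$, Taylor's theorem gives
$$|f_a(\Psi(u,y))-p_a(u)|\le C(b^r+\|y\|),\qquad\|\nabla_u(f_a\circ\Psi)(u,y)-\nabla p_a(u)\|\le C(b^{r-1}+\|y\|).$$
Since $\|W\|\le b$, we obtain
$$\nabla f_a^\top V=\nabla_u(f_a\circ\Psi)^\top W\ge w-|f_a-\gamma|-Cb^r-C\|h\|.$$
For $w\ge C_0b^r$ with $C_0$ large, this is (6). ∎
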